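# POLYNOMIAL THRESHOLD GATES ARE WORTH EXACTLY TWO LAYERS IN CIRCUITS WITH ANALOG INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $LT_d$ and $PT_d$ be the classes of functions computed by polynomial size, depth $d$ circuits of linear and of polynomial threshold gates. Bruck conjectured that $LT_d\subsetneq PT_d\subsetneq LT_{2d}$ for all $d$, and proved this for $d=1$.

We prove these separations, for every $d$, for circuits that also have real inputs. The real inputs enter the gates linearly, and computation is exact. Both depths in the conjecture turn out to be optimal. An explicit depth $d$ circuit of quadratic gates on $N$ variables needs $2^{N^{\Omega(1)}}$ linear gates in depth $2d-1$. An explicit depth $d+1$ circuit of linear gates needs $2^{N^{\Omega(1)}}$ polynomial gates in depth $d$. Weights are unrestricted. The same gaps in the number of gates occur for Boolean functions, but on a far larger number of variables.

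The conjecture in its original form is not settled here. We show that its second half is equivalent to the infinitude of the depth hierarchy in $TC^0$. We also show that the whole conjecture holds unless all of $NC^1$ has threshold circuits of one fixed depth and size $2^{n^{o(1)}}$.

**Key words.** circuit complexity, depth separation, lower bounds, neural networks, threshold functions

## 1. Introduction

Consider a circuit with *Boolean inputs* $x_1,\dots,x_n\in\{1,-1\}$ and *analog inputs* $y_1,\dots,y_m\in\mathbb R$. Its gates are arranged in layers $1,\dots,d$. The *signals* available to a gate are the Boolean inputs and the outputs of gates in lower layers. A *threshold gate* computes

$$\operatorname{sgn}\Big(F(\text{signals})+\sum_{v=1}^m a_vy_v\Big),\tag{1}$$

where $F$ is a real multilinear polynomial, the $a_v$ are real, and $\operatorname{sgn}(0)=1$. Gates in every layer may read the inputs. The *degree* of the gate is the degree of $F$, and the gate is *linear* if its degree is at most 1.

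The *cost* of a circuit is its number of gates plus the sum of the degrees of all its nonlinear monomials. Thus the cost of a circuit of linear gates is its number of gates.

Let $PT_d^{\mathbb R}$ be the class of families of functions that have depth $d$ circuits of cost polynomial in $n+m$. Let $LT_d^{\mathbb R}$ be the corresponding class for linear gates. Taking $m=0$ gives the classes $PT_d$ and $LT_d$ of Bruck [3]. We write $TC^0=\bigcup_d LT_d$.

Bruck's question was how much depth a network saves when its neurons can multiply. He showed that a layer of polynomial gates can be replaced by two layers of linear gates, and he conjectured that

$$LT_d\subsetneq PT_d\subsetneq LT_{2d}\qquad\text{for all }d.\tag{2}$$

His spectral method proves the case $d=1$.

Some background: depth 2 and depth 3 have been separated for polynomially bounded weights [7], and all depths have been separated for monotone threshold circuits [19], [9]. For general threshold circuits, the lower bounds of [11] and [12] are polynomial. For networks with real inputs, Eldan and Shamir [4] separated depth 2 from depth 3. Telgarsky [16] obtained gaps that are exponential in the depth, and hence polynomial in the width when the depth is fixed. Vardi and Shamir [18] found barriers to separating constant depths in the sense of approximation. Our lower bounds concern exact computation.

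Our main result determines all containments between the two hierarchies when analog inputs are present.

**THEOREM 1.1.** *For all $d,e\ge1$,*

$$PT_d^{\mathbb R}\subseteq LT_e^{\mathbb R}\iff e\ge 2d,\qquad\qquad LT_e^{\mathbb R}\subseteq PT_d^{\mathbb R}\iff e\le d.$$

*Each containment that fails is violated by an explicit function of $N$ variables requiring $2^{N^{\Omega(1)}}$ gates, where the constant depends on $d$. In particular, $LT_d^{\mathbb R}\subsetneq PT_d^{\mathbb R}\subsetneq LT_{2d}^{\mathbb R}$.*

In our examples the analog inputs are just the thresholds of the gates. Bruck's simulation leaves these thresholds free to be adjusted afterward. The theorem says that no efficient simulation that depends on them linearly can save even one layer.

The gaps persist for Boolean functions, provided that the number of variables is not charged to the circuit.

**THEOREM 1.2.** *Fix $d\ge1$. For every large $k$ there are Boolean functions $f$ and $g$, on a number of variables at most triply exponential in $k$, with the following properties.*

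1. *$f$ has a depth $d$ circuit of cost $k^{O(1)}$, but every depth $2d-1$ circuit of linear gates for $f$ has cost $2^{\Omega(k)}$.*
2. *$g$ has a depth $d+1$ circuit of linear gates of cost $k^{O(1)}$, but every depth $d$ circuit for $g$ has cost $2^{\Omega(k)}$.*

These lower bounds are smaller than the number of variables, so they do not prove (2). For (2) itself we obtain an equivalence and a conditional proof.

**THEOREM 1.3.**

1. *$PT_d\subsetneq LT_{2d}$ for all $d$ if and only if $LT_d\ne TC^0$ for all $d$.*
2. *Suppose that for every $d$ some function in $NC^1$ has no depth $d$ circuits of $2^{n^{o(1)}}$ linear gates. Then (2) holds.*

Simulations are described in § 2. In § 3 we define the hard functions and prove the lower bounds, which give Theorem 1.1. In § 4 we replace analog inputs by Boolean ones and obtain Theorem 1.2. Theorem 1.3 is proved in § 5, and § 6 states an open problem.

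## 2. Simulation of polynomial threshold circuits

The first simulation is Bruck's [3, Thm. 2.1], applied to every layer.

**LEMMA 2.1.** *A layer of threshold gates can be replaced by two layers of linear gates without increasing the cost. Hence $PT_d\subseteq LT_{2d}$ and $PT_d^{\mathbb R}\subseteq LT_{2d}^{\mathbb R}$.*

*Proof.* A monomial $z_1\cdots z_t$ in the signals is a function of $z_1+\dots+z_t$, and this sum takes $t+1$ values. The monomial is therefore an affine combination of $t$ gates of the form $\operatorname{sgn}(z_1+\dots+z_t-c)$. Put these gates in a new layer, and substitute the affine combinations for the nonlinear monomials in (1). $\square$

Without analog inputs, most of the added layers can be removed at quasipolynomial cost.

**PROPOSITION 2.1.** *Fix $d$. A depth $d$ circuit with no analog inputs, at most $s$ Boolean inputs and cost at most $s$ is equivalent to a depth $d+2$ circuit of $2^{(\log s)^{O(1)}}$ linear gates.*

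The proof combines known techniques and is given in the Appendix. Since $d+2\le 2d-1$ for $d\ge3$, the exponential bound against depth $2d-1$ in Theorem 1.1 would be false for such $d$ if only Boolean inputs were allowed.

## 3. Lower bounds

For $p\in\{1,-1\}^k$ let

$$[p]=\sum_{i=1}^k2^{i-1}p_i.$$

These are $2^k$ distinct odd integers.

**DEFINITION.** Let $r,d\ge1$ and $k\ge2$. Let $T$ be the complete tree of height $d$ in which every internal node has $rk$ children, divided into $r$ groups of $k$. Leaves have height 0, and each leaf holds a Boolean input. Each internal node $v$ has its own analog input $y_v$. If its groups of children have values $p_1,\dots,p_r$, then $v$ has the value

$$\operatorname{sgn}\big(y_v-[p_1][p_2]\cdots[p_r]\big).$$

The function $C_{r,k,d}$ is the value of the root.

For fixed $r$ and $d$, the tree is a depth $d$ circuit of degree $r$ and cost $k^{O(1)}$. It has $O(k^d)$ variables.

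*Example.* $C_{2,k,1}=\operatorname{sgn}(y-[p][q])$ is one gate with $k^2$ quadratic terms. The function $C_{1,k,d}$ is a tree of linear gates.

**THEOREM 3.1.** *Let $d\ge1$ and $k\ge2$.*

1. *Let $r\ge2$. No circuit of depth $2d-1$ with at most $s$ gates, all of degree less than $r$, computes $C_{r,k,d}$ if*
$$s<\frac{2^{k/(2^r(2d-1))}}{3rk}.\tag{3}$$
2. *No circuit of depth $d$ with at most $s$ gates, of any degrees, computes $C_{1,k,d+1}$ if*
$$s<\frac{2^{k/d}}{3k}.\tag{4}$$

*In both cases an error occurs at an input whose analog coordinates are multiples of $\delta$ of absolute value at most $2^{rk}$, with $r=1$ in the second case. Here $1/\delta$ is an integer depending only on $r,k,d,s$.*

Part 1 is stronger than Theorem 1.1 requires. It shows that, for simulating gates of degree $r$, gates of degree $r-1$ need as much depth as linear gates do.

The idea is to place every $y_v$ very near the number with which it is compared. A gate can detect the side on which $y_v$ lies only if the rest of its argument nearly cancels that number. This requires the values of the children of $v$. In Part 1 it also requires one more layer to multiply them.

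The induction resembles round lower bounds for pointer jumping [15]. The count of gate patterns along a line is of the kind used in [16].

**Test inputs.** Fix the tree $T$, with $m$ internal nodes, and a circuit with at most $s$ gates. Write gate $g$ as $\operatorname{sgn}(F_g+\sum_va_{g,v}y_v)$.

A *labeling* $b$ assigns a sign $b_v$ to every node of $T$. For an internal node $v$, let $\tau_v(b)=[p_1]\cdots[p_r]$, where the $p_i$ are the labels of its groups of children. Given numbers $\varepsilon_v>0$, the *test input* of $b$ gives each leaf its label and sets

$$y_v=\tau_v(b)+\varepsilon_vb_v.$$

On this input every node $v$ has the value $b_v$. The argument of gate $g$ is

$$B_g+\sum_va_{g,v}\varepsilon_vb_v,\qquad\text{where}\quad B_g=F_g(\text{signals})+\sum_va_{g,v}\tau_v(b).\tag{5}$$

We call $B_g$ the *base value*. As the labeling and the gate outputs range over all possibilities, $B_g$ takes at most $2^{s+|T|}$ values. This set of possible values does not depend on the $\varepsilon_v$.

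**LEMMA 3.1.** *Let $\lambda=m+1$ and $J=2s(2^{s+|T|}+m)+1$. The numbers $\varepsilon_v$ can be chosen from $\{\lambda^{-1},\dots,\lambda^{-J}\}$ so that the following holds. For every gate $g$ and every possible base value $B_g$, any two nonzero terms among $|B_g|$ and the $|a_{g,v}|\varepsilon_v$ differ by a factor of at least $\lambda$.*

*Proof.* Choose the $\varepsilon_v$ one at a time. For each gate with $a_{g,v}\ne0$, the number $|a_{g,v}|\varepsilon_v$ must avoid at most $2^{s+|T|}+m$ intervals of the form $(c/\lambda,c\lambda)$. Each interval excludes at most two of the $J$ candidates. $\square$

Fix such a choice, and put $\delta=\lambda^{-J}$. All test inputs lie on the grid described in Theorem 3.1. The sum in (5) has at most $m+1$ terms, so its largest term decides its sign.

Suppose that gate $g$ has a nonzero analog weight. Let $u(g)$ be the node $v$ for which $|a_{g,v}|\varepsilon_v$ is largest, and let $\theta_g$ be this largest value. Neither depends on the labeling. The *state* of $g$ on a test input is

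$$+\ \text{ if }B_g>\theta_g,\qquad -\ \text{ if }B_g<-\theta_g,\qquad 0\ \text{ otherwise.}$$

In state $+$ the output is 1, and in state $-$ it is $-1$. In state 0 the output is

$$\operatorname{sgn}(a_{g,u(g)})\,b_{u(g)},\tag{6}$$

and we say that $g$ *sees* $u(g)$. Note that

$$g\text{ sees }v\quad\Longrightarrow\quad |B_g|<|a_{g,v}|.\tag{7}$$

The state of a gate without analog weights is defined to be its output. Such a gate sees no node.

**LEMMA 3.2.** *If no gate sees the root under some labeling, then the circuit errs on a test input.*

*Proof.* Reverse the label of the root. No Boolean input and no $\tau_v$ changes. By induction on the layers, using (6), no base value, state or output changes. The value of the root does change. $\square$

It remains to find such a labeling. We will vary the labels of the children of one node and keep all other labels fixed. The list of states of the gates in layers $1,\dots,t$ is called the *$t$-pattern*.

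**LEMMA 3.3.** *Let $v$ have height at least 2, and fix the labels of all nodes except the children of $v$. The assignments to these children for which no child is seen in a layer below $t$ produce at most $(2s+1)^t$ different $t$-patterns.*

*Proof.* The Boolean inputs are fixed, and so is $\tau_u$ for every $u\ne v$. Let $j\le t$, and fix the $(j-1)$-pattern. No gate below layer $j$ sees a child of $v$. Hence this pattern and the fixed labels determine every signal entering layer $j$.

Each base value in layer $j$ is now a fixed affine function of the single number $\tau_v$. As $\tau_v$ increases, the state of each gate changes at most twice. So the $(j-1)$-pattern has at most $2s+1$ extensions. $\square$

The next lemma is responsible for the factor of two. Its counting step is the standard bound for hypergraphs without complete boxes, which goes back to Erdős [5].

**LEMMA 3.4.** *Let $a\ne0$, and let $G$ be a polynomial of degree less than $r$ in the entries of $p_1,\dots,p_r\in\{1,-1\}^k$. For uniformly random $p_1,\dots,p_r$,*

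$$\Pr\Big[\,\big|a[p_1]\cdots[p_r]+G(p_1,\dots,p_r)\big|<|a|\,\Big]\le2\cdot2^{-k/2^r}.$$

*Proof.* Let $A$ be the set of tuples satisfying the inequality, and let $\alpha$ be its density. Choose $p_i^0,p_i^1$ independently and uniformly for $i=1,\dots,r$. By $r$ applications of the Cauchy–Schwarz inequality, all $2^r$ tuples $(p_1^{\omega_1},\dots,p_r^{\omega_r})$, $\omega\in\{0,1\}^r$, lie in $A$ with probability at least $\alpha^{2^r}$.

Suppose that they do. Sum $a[p_1]\cdots[p_r]+G$ over these tuples with signs $(-1)^{\omega_1+\dots+\omega_r}$. The result has absolute value less than $2^r|a|$. Every monomial of $G$ misses one of the groups and so cancels. The sum therefore equals

$$a\prod_{i=1}^r\big([p_i^0]-[p_i^1]\big).$$

Each factor of the product is an even integer, so one of them is zero. This has probability at most $r2^{-k}$. Hence $\alpha^{2^r}\le r2^{-k}$, and $r^{1/2^r}\le2$ gives the bound. $\square$

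*Proof of Theorem 3.1.* Choose the labeling uniformly at random.

*Part 1.* Call an internal node of height $h$ *early* if it is seen in a layer below $2h$. Leaves are never early. For a node $v$ of height $h\ge1$, we bound the probability that $v$ is early while none of its children is.

Fix all labels except those of the children of $v$. If no child is early, then no child is seen below layer $2h-2$. By Lemma 3.3, at most $(2s+1)^{2h-2}$ different $(2h-2)$-patterns then occur. This is also true for $h=1$, where the pattern is empty.

Fix one such pattern. By (6), each Boolean input and each output in layers up to $2h-2$ is either a known constant or a known sign times the label of a known child of $v$. Let $g$ be a gate in a layer below $2h$ with $u(g)=v$. Its degree is less than $r$. Hence, on the assignments with this pattern,

$$B_g=a_{g,v}[p_1]\cdots[p_r]+G(p_1,\dots,p_r),$$

where $G$ has degree less than $r$ and is determined by $g$, the pattern and the fixed labels. By (7) and Lemma 3.4, the pattern occurs and $g$ sees $v$ with probability at most $2\cdot2^{-k/2^r}$.

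Summing over patterns and gates, $v$ is early with no early child with probability at most

$$2s(2s+1)^{2h-2}\,2^{-k/2^r}\le(3s)^{2d-1}2^{-k/2^r}.$$

If any node is early, then an early node of least height has no early child. There are fewer than $(rk)^d\le(rk)^{2d-1}$ internal nodes. So some node is early with probability at most $(3rks)^{2d-1}2^{-k/2^r}$, which is less than 1 by (3).

Take a labeling with no early node. The circuit has only $2d-1$ layers, so no gate sees the root. Lemma 3.2 applies.

*Part 2.* Now call a node of height $h$ early if it is seen in a layer below $h$. Only nodes of height at least 2 can be early. Fix such a node $v$, and fix all labels except those of its children.

If no child is early, then no child is seen in layers up to $h-2$. By Lemma 3.3, at most $(2s+1)^{h-2}$ different $(h-2)$-patterns occur. Each of them determines all signals entering layers up to $h-1$.

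Given the pattern, a gate $g$ in these layers has $B_g=a_{g,v}[p]+c$, where $p$ is the vector of labels of the children and $c$ is a constant. Distinct values of $[p]$ differ by at least 2. By (7), at most one $p$ with this pattern makes $g$ see $v$.

Thus $v$ is early with no early child with probability at most

$$s(2s+1)^{h-2}2^{-k}\le(3s)^d2^{-k}.$$

Fewer than $k^d$ nodes have height at least 2. By (4), some labeling has no early node. The root has height $d+1$ and the circuit has $d$ layers, so Lemma 3.2 applies again. $\square$

*Proof of Theorem 1.1.* The containments follow from Lemma 2.1 and the definitions.

The function $C_{2,k,d}$ is in $PT_d^{\mathbb R}$. By Part 1 of Theorem 3.1, it needs $2^{\Omega(k)}$ linear gates in depth $2d-1$. The function $C_{1,k,d+1}$ is in $LT_{d+1}^{\mathbb R}$. By Part 2, it needs $2^{\Omega(k)}$ gates in depth $d$. Both have $k^{O(1)}$ variables. The last assertion follows from $d\le2d-1$ and $d+1\le2d$. $\square$

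## 4. Separating by Boolean functions

For a block $Z$ of an even number of Boolean variables, let $\sigma(Z)$ be half their sum. We use $\sigma(Z)$ in place of an analog input. A gate may give different weights to the variables of a block, so we must show that this does not help when the block is long.

**LEMMA 4.1.** *For all $n,m,s,W\ge1$ there is an even $M$ with the following property. Let $f(X,t_1,\dots,t_m)$ be a function of $n$ Boolean variables and $m$ integers, with values in $\{1,-1\}$. Let $Z_1,\dots,Z_m$ be blocks of $M$ variables, and suppose that*

$$f\big(X,\sigma(Z_1),\dots,\sigma(Z_m)\big)$$

*has a circuit of cost at most $s$. Then some circuit with analog inputs $t_1,\dots,t_m$ and at most $s$ gates, of no greater depth or degree, computes $f$ for all integers $|t_v|\le W$.*

*Proof.* Call a restriction *balanced* if, in each block, it fixes equally many variables to 1 and to $-1$. After a balanced restriction, $\sigma(Z_v)$ is half the sum of the free variables of the block.

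At most $s$ block variables occur in nonlinear monomials. Remove them by a balanced restriction that fixes $2s$ variables in each block. We now treat the gates one at a time, making the weights of each gate constant on each block.

Put $Q=2^{n+s}(2W+1)^m$. Suppose that each block has $M'+2K$ free variables, where $M'$ is even and $K=Q(mM'+1)$. In each block, sort the free variables by their weights in the current gate. Keep the middle $M'$ free, and pair the lowest $K$ with the highest $K$. The two members of each pair will be given opposite values, so the restriction will be balanced.

Let $a_v$ be the least weight of a kept variable in block $v$. Let $\Delta$ be the largest difference between the weights of two kept variables in the same block. The argument of the gate becomes

$$F+\sum_v2a_v\sigma(Z_v)+c+E,\qquad |E|\le mM'\Delta.\tag{8}$$

Here $F$ depends only on $X$ and the gate outputs, and $c$ is the contribution of the newly fixed pairs. If $\Delta=0$, then $E=0$ and we fix the pairs arbitrarily.

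Suppose that $\Delta>0$. Choose a block in which $\Delta$ is attained, and fix the pairs in the other blocks arbitrarily. In the chosen block, start with every high variable at $-1$, and reverse the pairs one by one. This gives $K+1$ values of $c$, any two of which differ by at least $2\Delta$.

When all $|\sigma(Z_v)|\le W$, the expression $F+\sum_v2a_v\sigma(Z_v)$ takes at most $Q$ values. Each of them lies within $mM'\Delta$ of $-c$ for at most $mM'+1$ choices of $c$. Since $K+1>Q(mM'+1)$, some choice of $c$ avoids all of them.

With this choice, deleting $E$ from (8) never changes the output of the gate in the stated range. Delete it. The gate now reads the blocks only through the sums $\sigma(Z_v)$, and later balanced restrictions preserve this property.

Choose $M$ by working backward through $s$ such steps from $2W$ free variables per block. At the end, every integer in $[-W,W]$ is still a possible value of each $\sigma(Z_v)$. Replace $\sigma(Z_v)$ by $t_v$. $\square$

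*Proof of Theorem 1.2.* For Part 1, take $C_{2,k,d}$, and let $s$ be the largest integer satisfying (3). Let $\delta$ be as in Theorem 3.1, put $W=2^{2k}/\delta$, and take $M$ from Lemma 4.1. Define $f$ by substituting $y_v=\delta\,\sigma(Z_v)$ in $C_{2,k,d}$.

The substitution adds only linear terms, so the tree still has cost $k^{O(1)}$. By Lemma 4.1, a depth $2d-1$ circuit of at most $s$ linear gates for $f$ would give such a circuit for $C_{2,k,d}$ on the grid. This contradicts Theorem 3.1. Part 2 follows in the same way from $C_{1,k,d+1}$ and (4).

Finally, $s$ is exponential in $k$. The number $J$ of Lemma 3.1 is doubly exponential, and $W$ and $Q$ are triply exponential. The proof of Lemma 4.1 gives $M\le2W(5Qm)^s+2s$, which is also triply exponential. $\square$

## 5. Circuits of polynomial size

In this section there are no analog inputs. We first note that a containment of classes gives a simulation with a single exponent.

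**LEMMA 5.1.** *Let $A$ and $B$ be among the classes $LT_d$ and $PT_d$, $d\ge1$, and suppose that $A\subseteq B$. There is a constant $c$ such that, for all $s\ge2$, every circuit of type $A$ with at most $s$ inputs and cost at most $s$ is equivalent to a circuit of type $B$ of cost at most $s^c$.*

*Proof.* Among the functions of $s$ variables with circuits of type $A$ and cost at most $s$, choose one whose cost in type $B$ is largest. These functions form a family in $A$, and hence in $B$. $\square$

**THEOREM 5.1.** *For every $d$, $PT_d=LT_{2d}$ if and only if $PT_d=TC^0$.*

*Proof.* The "if" direction follows from $PT_d\subseteq LT_{2d}\subseteq TC^0$. Suppose that $PT_d=LT_{2d}$. We show by induction on $e$ that $LT_e\subseteq PT_d$. The case $e=1$ is clear.

Take a polynomial size circuit of linear gates of depth $e+1$. By the induction hypothesis and Lemma 5.1, each gate feeding the output can be replaced by a depth $d$ circuit of polynomial cost. We obtain one linear gate above $d$ layers of polynomial gates.

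Regard each nonlinear monomial of the first layer as a new, independent variable. The first layer is now linear. Apply Lemma 2.1 to layers $2,\dots,d$. The result is a circuit of linear gates of depth

$$1+2(d-1)+1=2d.$$

By hypothesis it has an equivalent depth $d$ circuit of polynomial cost. Substitute the monomials back for the new variables. A product of monomials is a monomial, so the depth stays $d$ and the cost stays polynomial. $\square$

**THEOREM 5.2.** *Suppose that $LT_d=PT_d$. Then every Boolean circuit of fan-in two and depth $D$, with at most $S\ge2$ inputs and gates in total, is equivalent to a depth $d$ circuit of at most*

$$S^{\,2^{O(\sqrt D)}}$$

*linear threshold gates. In particular, every function in $NC^1$ has such circuits of size $2^{2^{O(\sqrt{\log n})}}$.*

*Proof.* Insert identity gates so that every wire joins consecutive levels. Each level then has at most $S$ signals. Let $t=\lceil\sqrt D\rceil$. Using a standard device, cut the circuit into at most $t$ slabs of depth at most $t$.

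Each output of a slab depends on at most $2^t$ inputs of that slab. It is therefore equal to a polynomial in those inputs with at most $2^{2^t}$ monomials, each of degree at most $2^t$.

We work downward from the output. Suppose that the part above some slab has a depth $d$ circuit of at most $s$ linear gates, where $s\ge s_0=\max(S,2^{2^t})$. Substitute the polynomials of the slab for the inputs of this circuit. Each gate acquires at most $s^2$ monomials, each of degree at most $s$. The depth is still $d$, and the cost is at most $s+s^4\le s^5$.

By Lemma 5.1, the new circuit is equivalent to a depth $d$ circuit of at most $s^{5c}$ linear gates. After at most $t$ such steps the size is at most $s_0^{(5c)^t}$. $\square$

*Proof of Theorem 1.3.* If $PT_d=LT_{2d}$, then $LT_{2d}=TC^0$ by Theorem 5.1. Conversely, if $LT_d=TC^0$, then $LT_d=PT_d=LT_{2d}$. This proves Part 1.

Under the hypothesis of Part 2, Theorem 5.2 gives $LT_d\subsetneq PT_d$ for every $d$. Since $PT_d\subseteq TC^0$, no $LT_d$ equals $TC^0$. Part 1 now gives $PT_d\subsetneq LT_{2d}$ for every $d$. $\square$

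The last step also shows, with no hypothesis, that the first half of (2), taken for all $d$, implies the second half.

## 6. Concluding remarks

With analog inputs, $d$ layers of polynomial threshold gates can require exactly $2d$ layers of linear gates. Yet they cannot always replace even $d+1$ such layers. Unconditionally, (2) remains open for $d\ge2$.

The number of variables in Theorem 1.2 is very large because Lemma 3.1 separates all the terms in every gate. Reducing this number is a natural next step. We suggest the following.

**CONJECTURE.** For every $d$, some Boolean function of $n$ variables has a depth $d$ circuit of cost $(\log n)^{O(1)}$ but no depth $2d-1$ circuit of $(\log n)^{O(1)}$ linear gates.

## Appendix. Proof of Proposition 2.1

The ingredients are known:

- the reduction of large weights to tests modulo small primes [6], [10], [8];
- the packing of several sums into one [1];
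- modulus amplification [17], [2].

Related normal forms appear in [13]. In this appendix Boolean values are 0 and 1, so monomials become parities. A number is *small* if it is at most $2^{(\log s)^{O(1)}}$, with constants depending on $d$.

**LEMMA A.1** ([10], [8]). *A linear threshold function of $t$ variables is a sum of $t^{O(1)}$ indicators of mutually exclusive linear equations. The coefficients of the equations are integers with $t^{O(1)}$ bits.*

*Proof.* Write the function as the indicator of $\sum_{i=0}^tw_iz_i\ge0$, where $z_0=1$. We may assume that the $w_i$ are integers with $|w_i|<2^J$ and $J=O(t\log t)$ [14]. Put $L_j=\sum_i\lfloor w_i/2^j\rfloor z_i$. Then$$0\le L_{j-1}-2L_j\le t+1\qquad\text{and}\qquad L_J\le0.$$

Hence $L_0\ge0$ is the disjoint union of the event $L_J=0$ and the events $L_j<0\le L_{j-1}$ for $1\le j\le J$. In each event of the second kind, $(L_j,L_{j-1})$ has at most $(t+1)^2$ possible values. Each value is specified by two equations. These combine into one by multiplying the first by a sufficiently large integer and adding. $\square$

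Let $\mathcal S_0$ consist of the conjunctions of $(\log s)^{O(1)}$ literals, including the constant 1. Let $\mathcal S_{j+1}$ consist of the Boolean functions $\varphi(L)$, where $\varphi$ is arbitrary and $L$ is an integer combination of members of $\mathcal S_j$ with small total weight.

Clearly $\mathcal S_j\subseteq\mathcal S_{j+1}$. Each class is also closed under products of $(\log s)^{O(1)}$ members. Indeed, several such combinations $L_i$ can be recovered from $\sum_iR^iL_i$ when $R$ exceeds twice each of their weights.

**LEMMA A.2.** *Let each $N_i$ be a sum of a small number of members of $\mathcal S_j$. Let $L=\sum_iw_i(N_i\bmod2)$, with integer coefficients of small total weight. Then every Boolean function of $L$ is in $\mathcal S_{j+1}$.*

*Proof.* Let $A(x)=3x^2-2x^3$. If $x\equiv e\pmod q$ with $e\in\{0,1\}$, then $A(x)\equiv e\pmod{q^2}$. Take the least $\ell$ with $2^{2^\ell}>2\sum_i|w_i|$, and let $A_\ell$ be the $\ell$-fold iterate of $A$.

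Then $L'=\sum_iw_iA_\ell(N_i)$ is congruent to $L$ modulo $2^{2^\ell}$, so it determines $L$. The polynomial $A_\ell$ has degree $3^\ell=(\log s)^{O(1)}$ and small coefficients. By closure under products, $L'$ is a combination of members of $\mathcal S_j$ with small total weight. $\square$

*Proof of Proposition 2.1.* Each gate is a linear threshold function of $s^{O(1)}$ parities of signals. Apply Lemma A.1 to every gate, obtaining $E=s^{O(1)}$ equations in all. For a prime $p=s^{O(1)}$, form a new circuit in which every equation is tested modulo $p$ and every gate is the parity of its tests.

By induction on $j$, the tests in layer $j$ of the new circuit belong to $\mathcal S_j$. Indeed, their variables are parities of members of $\mathcal S_{j-1}$, their coefficients can be reduced modulo $p$, and Lemma A.2 applies.

For a given input, at most $\beta=s^{O(1)}$ primes divide a nonzero value of one of the $E$ linear forms in the original circuit. For every other prime, all tests are correct. Average the sum of the tests of the output gate over the first $4E\beta$ primes. The result is within $1/4$ of the correct output. So the function is a threshold of a sum of polynomially many members of $\mathcal S_d$.

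Members of $\mathcal S_0$ are linear threshold gates. Every $\varphi(L)$ is an affine combination of a small number of indicators of inequalities $L\ge c$. By induction, every member of $\mathcal S_j$ is an affine combination of gates in a small depth $j+1$ circuit of linear gates. One more gate gives depth $d+2$. $\square$
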